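# Spectrum Breathing Revisited: The Exact Failure Exponent of Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

*Spectrum breathing* protects over-the-air *Federated Learning* (FL) from interference by pruning gradients and spreading the remaining entries over the freed bandwidth. Wang, Huang and Eldar bounded by $O(1/N)$ the probability that this scheme fails to reach squared error $\varepsilon$ in $N$ rounds. Their bound requires $\varepsilon$ to exceed a floor that no learning rate removes. We prove a bound that is exponential in $N$ and has no floor. It needs only finite gradient variance and also holds against an adaptive jammer. A matching converse then determines the worst-case failure exponent as $\varepsilon\to0$, including its constant, for every fixed breathing depth and every learning rate proportional to $\varepsilon$. For $c$-strongly convex losses, the best exponent is $4c^2\varepsilon/(\sqrt A+\sqrt{A+B})^2$, where $A$ measures gradient noise and $B$ measures gradient size and interference. It follows that, once the learning rate is tuned, breathing strictly lowers the exponent. Finally, we add a soft limiter to the receiver. For large models under Gaussian interference of any power, its last iterate approaches the best exponent attainable by any protocol.

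## I. Introduction

FL trains a shared model on data held by mobile devices. In *Over-the-Air FL* (AirFL), the devices send analog gradients at the same time and the channel adds them up. This saves bandwidth, but any interference is added to the model update as well. Wang, Huang and Eldar [1] proposed to keep a random fraction $1/G$ of the gradient entries and to spread each over $G$ chips. The scheme is called AirBreathing FL, and $G$ is the *breathing depth*. The idea has since been carried over to distributed sensing [2].

The main theorem of [1] bounds the probability that no iterate enters a success region around the optimum. It uses the rate supermartingales of De Sa et al. [3], which had been applied to AirFL in [4]. Pruning, fading and interference are all charged as biases, and this produces an accuracy floor.

One line of work avoids such floors by treating channel errors as zero-mean noise. It gives $O(1/N)$ expected error for strongly convex losses [5] and order-optimal expected error at low signal-to-noise ratio for convex losses, also with random subsampling [6]. Shared randomness has been used to turn hostile interference into zero-mean noise [7], [8]. These results do not determine how fast the failure probability decays.

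A second line studies the tails of *Stochastic Gradient Descent* (SGD). That a drift condition gives exponential hitting-time tails is classical [9]. Large-deviation rates are known for strongly convex SGD with light-tailed noise [10] and for non-convex SGD with bounded noise or clipping [11]. An optimal failure exponent for convex subgradient methods appears in [12]. Under finite variance, the strongest bounds we know are for clipped SGD [13], [14]. They hold up to unspecified constants. Their confidence term scales with the geometric mean of the total and directional noise variances, so it grows with the interference power. To our knowledge, the exact worst-case hitting exponent under finite variance was not known even for constant-step SGD without a channel.

We make three contributions.

- **Exact Failure Exponent:** For the algorithm of [1], we prove a non-asymptotic exponential bound (Theorem 1) and show that its exponent is exact as $\varepsilon\to0$ (Theorem 2). The exponent exceeds that of the classical quadratic drift argument by a factor of up to four.
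- **Optimal Control:** We obtain the best learning rate in closed form. With that rate, the best depth is $G=1$ at every *Signal-to-Interference Ratio* (SIR).
- **An Optimal Receiver:** A soft limiter divides the effect of Gaussian interference on the exponent by the model size. It attains the minimax last-iterate exponent in the limit (Theorem 3). The limiter is Catoni's influence function [15] applied to the norm. The analysis uses Pinelis' hyperbolic-cosine potential [16], which was combined with truncation for mean estimation in [17].

Sec. II gives the models and Sec. III the convergence analysis. Sec. IV optimizes the system and Sec. V concludes. Proofs are in the Appendix.

## II. Models and Metrics

### A. Learning Model

A server and $K$ devices minimize a loss $F:\mathbb R^D\to\mathbb R$ with minimizer $\mathbf w^*$. In round $n$, device $k$ computes a stochastic gradient $\mathbf g_k(n)$ at $\mathbf w(n)$. The server receives an aggregate $\mathbf y(n)$ and sets
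$$\mathbf w(n+1)=\mathbf w(n)-\eta\,\mathbf y(n).\tag{1}$$
We write $\mathbf x(n)=\mathbf w(n)-\mathbf w^*$ and $\mathbf g(n)=\nabla F(\mathbf w(n))$. Expectation given the past is $\mathbb E_n$.

### B. Communication Model

The transceiver is that of [1]. Under truncated channel inversion, each device is active with probability $\xi>0$, independently across devices and rounds. Active devices are received with power $P_0$. The active set is $\mathcal K(n)$ and its size is $K_n$.

For a depth $G$ dividing $D$, let $\mathbf R_n$ be the projection onto $D/G$ coordinates chosen uniformly and independently of the past and the channel. Each retained entry $s$ is spread by $G$ independent uniform signs $C_{s,\ell}$, the *Pseudo-Noise* (PN) chips. If $K_n\ge1$, de-spreading and de-normalization give
$$\mathbf y(n)=\frac{1}{K_n}\sum_{k\in\mathcal K(n)}\mathbf R_n\mathbf g_k(n)+\frac{V(n)}{K_n\sqrt{P_0}}\,\tilde{\mathbf z}(n).\tag{2}$$
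If $K_n=0$, we set $\mathbf y(n)=\mathbf 0$. Here $\tilde z_s=G^{-1}\sum_\ell C_{s,\ell}z_{s,\ell}$ on retained coordinates and $\tilde z_s=0$ elsewhere, and the $z_{s,\ell}$ are the real interference chips.

The normalizer $V^2(n)$ is the variance of a uniformly chosen entry of $\mathbf g_k(n)$, given the past and $\mathcal K(n)$. That is,
$$DV^2(n)=\mathbb E_n\big[\|\mathbf g_k-\mathbf g\|^2\,\big|\,\mathcal K(n)\big]+\|\mathbf g\|^2-\langle\mathbf 1,\mathbf g\rangle^2/D.\tag{3}$$

### C. Performance Metric

The success region is $\mathcal S=\{\mathbf w:\|\mathbf w-\mathbf w^*\|^2\le\varepsilon\}$. The failure event is
$$F_N=\{\mathbf w(n)\notin\mathcal S\text{ for all }n\le N\}.$$
The *failure exponent* is the rate at which $\Pr\{F_N\}$ decays exponentially in $N$.

## III. Convergence Analysis of AirBreathing Federated Learning

### A. Assumptions, Definitions, and Known Results

**Assumption 1.** $F$ is differentiable and $c$-strongly convex, and $\|\nabla F(\mathbf w)\|\le\zeta+L\|\mathbf w-\mathbf w^*\|$.

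The term in $L$ is included because a strongly convex function on $\mathbb R^D$ has unbounded gradients. Theorem 1 uses the gradient bound only at the iterates. With $L=0$, it therefore covers the bounded-gradient hypothesis of [1], read conditionally on the past as a supermartingale argument requires.

**Assumption 2.** Given the past and $\mathcal K(n)$, the local gradients are i.i.d. and independent of $\mathbf R_n$. They have mean $\mathbf g(n)$ and satisfy $\mathbb E\|\mathbf g_k-\mathbf g\|^2\le\sigma^2$.

**Assumption 3.** The PN chips of a round are independent of the past and of that round's channels, pruning pattern, gradients and interference. The interference is of one of two types.

- *Gaussian:* the $z_{s,\ell}$ are i.i.d. $\mathcal N(0,P_I)$ and independent of everything else, as in [1].
- *Jamming:* the $z_{s,\ell}$ are arbitrary subject to $\sum_{s,\ell}z_{s,\ell}^2\le DP_I$. They may depend on the model, channels, pruning pattern and current gradients.

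**Definition 1.** Let $\theta=\Pr\{K_n\ge1\}$, $m_j=\mathbb E[K_n^{-j};K_n\ge1]$ and $\iota=m_2P_I/(\theta^2P_0)$. At depth $G$, the *effective learning rate* and the two *noise levels* are
$$\mu=\frac{\eta\theta}{G},\qquad A=\frac{Gm_1\sigma^2}{\theta^2},\qquad B=\Big(\frac G\theta+\iota\Big)\zeta^2+\iota\sigma^2.\tag{4}$$
Let $\zeta_\varepsilon=\zeta+L\sqrt\varepsilon$, and let $B_\varepsilon$ be $B$ with $\zeta_\varepsilon$ in place of $\zeta$. Let $C_\varepsilon=(G/\theta+\iota)L\zeta_\varepsilon/\sqrt\varepsilon$.

The noise counted by $A$ may be heavy-tailed. The perturbations counted by $B$ are light-tailed.

The known result [1, Theorem 1] has the form
$$\Pr\{F_N\}\le\frac{\varepsilon\log(e\|\mathbf x(0)\|^2/\varepsilon)}{\eta N\,(2c\varepsilon-\eta\mathbb G^2-2\sqrt\varepsilon\,\bar u)},\tag{5}$$
valid when the denominator is positive. Here $\mathbb G^2\ge\zeta^2+\sigma^2$, and $\bar u$ is $\sigma\sqrt{(2-\xi)/(K\xi)}$ plus the average root-mean-square error from pruning and interference. Thus (5) gives nothing for $\varepsilon\le(2-\xi)\sigma^2/(K\xi c^2)$, whatever $\eta$ and $N$ are.

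### B. An Exponential Bound

We track the truncated distance $(\|\mathbf x\|^2-s)_+$ for a level $s<\varepsilon$. The first lemma controls the squared distance. The second controls the cost of truncating it.

**Lemma 1.** If $r=\|\mathbf x(n)\|>\sqrt\varepsilon$, then
$$\mathbb E_n\|\mathbf x(n+1)\|^2\le(1-2\mu c)r^2+\mu^2\big[A+B_\varepsilon+C_\varepsilon(r^2-\varepsilon)\big].$$

*Proof.* See Appendix A.

**Lemma 2.** Let $0<\delta<h\le1$ and $s=(1-h)\varepsilon$. If $\|\mathbf x(n)\|>\sqrt\varepsilon$, then
$$\mathbb E_n\big(s-\|\mathbf x(n+1)\|^2\big)_+\le(1-h)\Big[\frac{\mu^2A}{h-\delta}+\varepsilon p_\delta\Big],$$
where
$$p_\delta=\exp\Big(-\frac{P_0\,(\delta\sqrt\varepsilon/(2\eta)-\zeta_\varepsilon)_+^2}{2P_I(\sigma^2+\zeta_\varepsilon^2)}\Big).$$

*Proof.* See Appendix B.

For small $\eta$, essentially only gradient noise can carry the model deep into $\mathcal S$ in one round. This is why $B$ does not appear in the leading term of Lemma 2.

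**Theorem 1.** Let Assumptions 1–3 hold, with any $\eta>0$ and any deterministic depths $\{G_n\}$. For all $\varepsilon>0$, all $N$ and all $0<\delta<h\le1$,
$$\Pr\{F_N\}\le\frac{\|\mathbf x(0)\|^2}{h\varepsilon}\exp\Big(-\sum_{n=0}^{N-1}\min\{\Lambda_n',\Lambda_n''\}\Big),\tag{6}$$
where, with Definition 1 evaluated at $G=G_n$,
$$\Lambda_n'=2\mu c-\mu^2C_\varepsilon,\qquad
\Lambda_n''=\frac1h\Big[2\mu c-\frac{\mu^2}{\varepsilon}\Big(B_\varepsilon+\frac{1-\delta}{h-\delta}A\Big)-(1-h)p_\delta\Big].$$

*Proof.* See Appendix C.

The case $h=1$ is the classical quadratic drift argument. Since $C_\varepsilon\le B_\varepsilon/\varepsilon$, a fixed depth and $\mu=c\varepsilon/(A+B_\varepsilon)$ give
$$\Pr\{F_N\}\le\frac{\|\mathbf x(0)\|^2}{\varepsilon}\exp\Big(-\frac{Nc^2\varepsilon}{A+B_\varepsilon}\Big).\tag{7}$$
This already removes the floor in (5). Optimizing $h$ gives the exact exponent.

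### C. The Exact Failure Exponent

Fix positive $c,\sigma,\zeta,P_0,P_I,r_0$, together with $K$, $\xi$, $L\ge c$ and a depth $G$. Parametrize the learning rate by
$$\mu=tc\varepsilon,\qquad t>0.$$
Let $P_N(\varepsilon)$ be the supremum of $\Pr\{F_N\}$ over all model sizes and all instances satisfying Assumptions 1–3 with $\|\mathbf x(0)\|\le r_0$. Define
$$t_1=\frac{2}{(\sqrt A+\sqrt{A+B})^2},\qquad t_2=\frac2{2A+B},\qquad t_3=\frac2{A+B}.$$
The following is the main result.

**Theorem 2.** For every $t>0$,
$$\lim_{\varepsilon\to0}\liminf_{N\to\infty}\frac{-\log P_N(\varepsilon)}{Nc^2\varepsilon}
=\lim_{\varepsilon\to0}\limsup_{N\to\infty}\frac{-\log P_N(\varepsilon)}{Nc^2\varepsilon}=\mathcal E_G(t),$$
where
$$\mathcal E_G(t)=\begin{cases}
2t,&0<t\le t_1,\\
(1-tB/2)^2/A,&t_1\le t\le t_2,\\
2t-(A+B)t^2,&t_2\le t\le t_3,\\
0,&t\ge t_3.
\end{cases}\tag{8}$$
The same holds if the supremum is restricted to Gaussian interference.

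*Proof.* See Appendix D.

Each regime corresponds to a way of failing. For $t\le t_1$, one outlier throws the model so far that it cannot return in time. For $t_1\le t\le t_2$, the mean descent is carried by rare samples, and the model stalls just outside $\mathcal S$ while they do not arrive. For $t\ge t_2$, part of the gradient variance also pushes the model outward. Beyond $t_3$, the outward push cancels the descent.

The last sentence of the theorem shows that a jammer who knows everything except the PN chips does no more harm to the worst-case exponent than Gaussian interference.

**Remark 1.** The extremal gradient law depends on $K_n$, as Assumption 2 permits. If this dependence is forbidden, the normalized exponent lies between $\mathcal E_G(t)$ and $(K\xi m_1/\theta^2)\,\mathcal E_G(t)$; see the end of Appendix D. The factor equals one for $\xi=1$. It is below $1.03$ for the values $K=10$ and $\xi=0.82$ used in [1].

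## IV. Optimization of Spectrum Breathing

### A. Learning Rate and Breathing Depth

The function $\mathcal E_G$ increases up to $t_1$ and is non-increasing afterwards. Both $A$ and $B$ increase strictly with $G$. This proves the following.

**Corollary 1.** At depth $G$, the optimal normalized rate is $t_1$, and
$$\max_t\mathcal E_G(t)=\frac{4}{(\sqrt A+\sqrt{A+B})^2}.\tag{9}$$
This value strictly decreases with $G$. The jointly optimal fixed depth is therefore $G=1$ at every SIR.

Depth $G$ divides the mean step by $G$ and the interference energy by $G^2$. Dividing $\eta$ by $G$ has the same two effects and adds no pruning noise.

Breathing does help when the learning rate is prescribed and too large. For $\eta=\eta_0c\varepsilon$, the exponent (8) is positive if and only if
$$\frac{m_1\sigma^2}{\theta}+\zeta^2+\frac{\theta\iota(\sigma^2+\zeta^2)}{G}<\frac2{\eta_0}.$$

### B. Receiver with a Soft Limiter

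Under strong interference, (9) is about $4/B$. Interference forces a small learning rate, and a small learning rate makes outliers costly. Limiting the outliers removes this conflict.

Take $G=1$. Let $\mathcal W$ be a closed convex set that contains $\mathbf w^*$ and $\mathbf w(0)$, and on which $\|\nabla F\|\le\bar\zeta$. Define
$$\boldsymbol\psi(\mathbf y)=\log\Big(1+\|\mathbf y\|+\frac{\|\mathbf y\|^2}2\Big)\frac{\mathbf y}{\|\mathbf y\|},\qquad\boldsymbol\psi(\mathbf 0)=\mathbf 0.$$
Choose $0<\lambda<\xi/\bar\zeta$ and set $c'=c(1-\lambda\bar\zeta/\xi)$. With $\Pi_{\mathcal W}$ the Euclidean projection, replace (1) by
$$\mathbf w(n+1)=\Pi_{\mathcal W}\Big(\mathbf w(n)-\frac{\boldsymbol\psi(\lambda\bar{\mathbf y}(n))}{\lambda c'(n+1)}\Big),\qquad\bar{\mathbf y}(n)=\frac{K_n}{K\xi}\,\mathbf y(n).\tag{10}$$
The relevant constants are
$$E_I=\frac{(\sigma^2+\bar\zeta^2)P_I}{K^2\xi^2P_0},\qquad A_*=\frac{\sigma^2}{K\xi}+\frac{E_I}D,\qquad M^2=\frac{\sigma^2}{K\xi}+\frac{\bar\zeta^2}{\xi^2}+E_I.$$
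The next inequality shows that small inputs orthogonal to the current error cost little.

**Lemma 3.** For vectors $\mathbf X\ne\mathbf 0$ and $\mathbf Y$, let $a=\|\mathbf X\|$, $\tau=\|\mathbf Y\|$ and $p=\langle\mathbf X,\mathbf Y\rangle/a$. Then
$$\cosh\|\mathbf X-\boldsymbol\psi(\mathbf Y)\|\le\cosh a-p\sinh a+\frac{\cosh a}2\Big[p^2+(\tau^2-p^2)\min\Big\{1,2\tau+\frac2a\Big\}\Big].$$

*Proof.* See Appendix E.

**Theorem 3.** Let Assumptions 1–3 hold with Gaussian interference.

1. For all $N\ge1$ and $\varepsilon>0$, the iteration (10) satisfies
$$\Pr\{\mathbf w(N)\notin\mathcal S\}\le6\exp\Big(4\lambda M\sqrt N-N\lambda\Big[c'\sqrt\varepsilon-\frac\lambda2e^{\lambda\bar\zeta}(A_*+8\lambda M^3)\Big]\Big).\tag{11}$$
For small $\varepsilon$ and $\lambda=c\sqrt\varepsilon/A_*$, the exponent of this bound is $(1-O(\sqrt\varepsilon))\,c^2\varepsilon/(2A_*)$, uniformly in $D$.

2. Let $\mathcal W$ be a ball of radius $\bar\zeta/(2c)>\sqrt\varepsilon$. Consider any protocol that draws at most $KN$ stochastic gradients and returns a model. Even with a noiseless uplink, the worst-case probability that this model lies outside $\mathcal S$ is at least $Q(c\sqrt{\varepsilon KN}/\sigma)$, where $Q$ is the standard Gaussian tail. Its exponent is therefore at most $Kc^2\varepsilon/(2\sigma^2)$.

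*Proof.* See Appendix F.

Since $F_N$ implies $\mathbf w(N)\notin\mathcal S$, (11) also bounds $\Pr\{F_N\}$. The two parts of the theorem match, including the constant, when $\varepsilon\to0$ and $D\to\infty$, followed by $\xi\to1$. Raising $\xi$ lowers $P_0$ under a power budget, but $P_0$ enters the limiting exponent only through $E_I/D$. Interference still delays the onset of the decay, through the term $M\sqrt N$.

### C. Numerical Illustration

Take the parameters of [1]: $K=10$, $\xi=0.82$, $D=21840$ and a receive SIR of $-23$ dB. Suppose $\zeta,\bar\zeta\ll\sigma$. The table evaluates the limiting formulas; it does not report simulations.

| Scheme and formula | Exponent in units of $c^2\varepsilon/\sigma^2$ |
|---|---|
| Fixed-depth rule of [1] ($G=36$), exact value (9) | 0.17 |
| $G=1$, quadratic drift bound (7) | 0.30 |
| $G=1$, exact value (9) | 0.84 |
| Soft limiter, bound (11) | 4.1 |
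| Upper limit for any returned model | 5 |

## V. Conclusion

The failure probability of AirBreathing FL decays exponentially at every accuracy when the learning rate is suitably chosen, and (8) gives its worst-case exponent. Exactness is proved in the limit $N\to\infty$ followed by $\varepsilon\to0$, for a constant learning rate and a fixed depth. The extremal instances are high-dimensional, depend on $N$, and are not uniformly smooth. The exact exponents for adaptive depths and for a fixed condition number remain open.

## Appendix

The round index is dropped where possible, and $\mathbf x'=\mathbf x(n+1)$.

### A. Proof of Lemma 1

Write (2) as $\mathbf y=\mathbb 1\{K_n\ge1\}\mathbf R\mathbf g+\mathbf e+\mathbf i$. Here $\mathbf e$ is the pruned average of the gradient errors and $\mathbf i$ is the interference term. Both vanish if $K_n=0$.

The vector $\mathbf e$ is centered given $\mathcal K$ and $\mathbf R$. The vector $\mathbf i$ is centered given everything except the PN chips. Hence $\eta\,\mathbb E_n\mathbf y=\mu\mathbf g$, and the three terms are orthogonal in $L^2$.

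For both types of interference, the conditional mean of $\|\tilde{\mathbf z}\|^2$ given the past and $\mathcal K$ is at most $DP_I/G^2$. Using (3),
$$\eta^2\mathbb E_n\|\mathbf e\|^2\le\mu^2A,\qquad\eta^2\mathbb E_n\|\mathbf i\|^2\le\mu^2\iota(\sigma^2+\|\mathbf g\|^2).\tag{12}$$
The first term of $\mathbf y$ contributes $\eta^2\theta\|\mathbf g\|^2/G=\mu^2G\|\mathbf g\|^2/\theta$.

Strong convexity gives $\langle\mathbf x,\mathbf g\rangle\ge cr^2$. The function $(\zeta+Lr)^2$ is concave in $r^2$, so its tangent at $r^2=\varepsilon$ gives
$$\|\mathbf g\|^2\le\zeta_\varepsilon^2+\frac{L\zeta_\varepsilon}{\sqrt\varepsilon}(r^2-\varepsilon).$$
Expanding $\|\mathbf x-\eta\mathbf y\|^2$ proves the lemma. ∎

### B. Proof of Lemma 2

Let $\mathbf v=\mathbf x'+\eta\mathbf e$, $u=\eta\|\mathbf e\|$ and $a=\sqrt{(1-\delta)\varepsilon}$. Note that $a^2>s$.

Suppose $\|\mathbf v\|\ge a$. Then $\|\mathbf x'\|\ge(a-u)_+$, and we claim that
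$$s-(a-u)_+^2\le\frac{su^2}{a^2-s}=\frac{1-h}{h-\delta}\,u^2.$$
For $u\le a$, this rearranges to $(a^2-s-au)^2\ge0$. For $u>a$, it holds because $u^2>a^2-s$. By (12), this case contributes at most $(1-h)\mu^2A/(h-\delta)$.

The remaining case contributes at most $s\Pr\{\|\mathbf v\|<a\}$. Let $r=\|\mathbf x\|$. We have $a\le(1-\delta/2)r$ and $\|\mathbf g\|\le\zeta_\varepsilon r/\sqrt\varepsilon$. Therefore $\|\mathbf v\|<a$ implies
$$\Big\langle\frac{\mathbf x}r,\mathbf i\Big\rangle>\frac r{\sqrt\varepsilon}\Big(\frac{\delta\sqrt\varepsilon}{2\eta}-\zeta_\varepsilon\Big).$$
Conditionally, the left side is a centered Gaussian or a weighted sum of independent signs. In either case it is sub-Gaussian with variance proxy at most
$$\frac{DV^2P_I}{P_0}\le\frac{r^2}{\varepsilon}\cdot\frac{(\sigma^2+\zeta_\varepsilon^2)P_I}{P_0}.$$
The probability is thus at most $p_\delta$. ∎

### C. Proof of Theorem 1

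Let $s=(1-h)\varepsilon$ and $\Psi_n=(\|\mathbf x(n)\|^2-s)\mathbb 1\{F_n\}$. Apply the identity $z_+=z+(-z)_+$ with Lemmas 1 and 2. On $F_n$, with $r=\|\mathbf x(n)\|$, this gives
$$\mathbb E_n\Psi_{n+1}\le\mathbb E_n(\|\mathbf x'\|^2-s)_+\le(1-\Lambda_n')(r^2-\varepsilon)+(1-\Lambda_n'')h\varepsilon.$$
Since $\Psi_n=(r^2-\varepsilon)+h\varepsilon$ on $F_n$, the right side is at most $e^{-\min\{\Lambda_n',\Lambda_n''\}}\Psi_n$. Outside $F_n$, both $\Psi_n$ and $\Psi_{n+1}$ vanish. Iterate, and use $\Psi_0\le\|\mathbf x(0)\|^2$ and $\Psi_N\ge h\varepsilon\,\mathbb 1\{F_N\}$. ∎

### D. Proof of Theorem 2

For $t\le t_2$, the inequality $2t\le(1-tB/2)^2/A$ holds exactly when $t\le t_1$. So on $(0,t_2]$, the function $\mathcal E_G$ is the minimum of these two expressions.

#### 1) Achievability

Fix $h$ and $\delta$, and let $\varepsilon\to0$. Then $B_\varepsilon\to B$, $\mu^2C_\varepsilon=O(\varepsilon^{3/2})$ and $p_\delta=o(\varepsilon)$. Next let $\delta\to0$. By Theorem 1, the normalized exponent is at least
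$$\min\Big\{2t,\ \frac{2t-t^2B}h-\frac{t^2A}{h^2}\Big\}.$$
For $t\le t_2$, take $h=tA/(1-tB/2)\le1$, which makes the second entry $(1-tB/2)^2/A$. For $t_2\le t\le t_3$, take $h=1$. For $t\ge t_3$, use $P_N\le1$.

The converse uses two instances. Both have $\mathbf w^*=\mathbf 0$ and Gaussian interference. We take $\varepsilon$ small, and $\mathbf b_i$ denotes the $i$-th coordinate vector.

#### 2) Converse by a single outlier

Let $F=\frac c2\|\mathbf x\|^2$ and $\mathbf x(0)=2\sqrt\varepsilon\,\mathbf b_1$. Put
$$m=\frac{N\theta}G+\sqrt N,\qquad J=\max\Big\{2\sigma,\ \frac{2K\sqrt\varepsilon}{\eta(1-\eta c)^m}\Big\}.$$
In round 0, each gradient error equals $\pm J\mathbf b_1$ with probability $\sigma^2/(2J^2)$ for each sign, and is zero otherwise. Later gradients are exact.

Consider the event that in round 0 all devices are active, coordinate 1 is retained, device 1 has error $-J\mathbf b_1$, and no other device has an error. Its probability is at least $\xi^KG^{-1}(3/4)^{K-1}\sigma^2/(2J^2)$. Independently, by Chebyshev's inequality, coordinate 1 is updated in at most $m$ later rounds with probability at least $3/4$.

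Without interference, these two events give $x_1(1)\ge\eta J/K$, and hence $x_1(n)\ge2\sqrt\varepsilon$ for all $n\le N$.

For fixed $N$, (12) shows that $\mathbb E\|\mathbf x(n)\|^2$ is bounded uniformly in $D$. Thus $\mathbb EV^2(n)=O(1/D)$, and the effect of interference on $x_1$ tends to zero in $L^2$ as $D\to\infty$. It follows that $P_N\ge\text{const}\cdot J^{-2}$, and
$$\limsup_N\frac{-\log P_N}N\le-\frac{2\theta}G\log(1-\eta c)=(2t+O(\varepsilon))\,c^2\varepsilon.\tag{13}$$

#### 3) Converse by stalling

Fix $f\in(0,1]$ and put $\beta=t(B+(1-f)A)/2$. We will show that
$$\limsup_{\varepsilon\to0}\limsup_N\frac{-\log P_N}{Nc^2\varepsilon}\le\frac{(1-\beta)_+^2}{fA}.\tag{14}$$
Together with (13), this completes the converse:

- For $t\le t_2$, take $f=1$.
- For $t_2<t<t_3$, take $f=(2-t(A+B))/(tA)\in(0,1)$. Then $1-\beta=tfA$, and the bound equals $2t-(A+B)t^2$.
- For $t\ge t_3$, we have $1-\beta\le tfA/2$. Let $f\to0$.

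**The loss.** Fix $0<\rho<\min\{1,\sqrt\beta\}$ and set
$$\nu=\frac{\beta-\rho^2}\rho,\qquad\kappa=\frac{(1-\rho)\min\{1,\beta-\rho^2\}}\nu,\qquad d=1-\nu\kappa.$$
Then $0<\kappa<\rho$ and $d>0$, and $d\to(1-\beta)_+$ as $\rho\to0$.

Let $a=c\sqrt\varepsilon$, $\zeta'=\zeta-2a\nu>0$ and $D\ge\max\{N+3,1/\varepsilon\}$. Constants in $O(\cdot)$ below do not depend on $\varepsilon$, $N$ or $D$. Write $\mathbf x=(x_1,\mathbf x_\perp)$, and let $\mathcal C=\{\|\mathbf x_\perp\|\le\kappa x_1\}$. Define
$$F(\mathbf x)=\frac c2\|\mathbf x\|^2+a\nu\sqrt{1+\kappa^2}\,\operatorname{dist}(\mathbf x,\mathcal C)+\zeta'\max\{0,x_2,\dots,x_{N+2}\}.\tag{15}$$
This function is $c$-strongly convex and is minimized at $\mathbf 0$. Its subgradients have norm at most $\zeta+c\|\mathbf x\|$. We make it differentiable at the end.

The maximum term, in the style of Nemirovski and Yudin [18], supplies a large gradient almost orthogonal to $\mathbf x$. The cone term keeps $\mathbf x$ near the first axis, where pruning hides most of the useful samples.

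**The gradient noise.** Given $K_n=j\ge1$, let $d_j=\theta ad/(m_1j)$. The error of device $k$ is $o_k\mathbf b_1$ plus an independent $\mathcal N(\mathbf 0,(1-f)\sigma^2\mathbf I/D)$ vector, where
$$o_k=\begin{cases}f\sigma^2/d_j&\text{with probability }d_j^2/(d_j^2+f\sigma^2),\\-d_j&\text{otherwise.}\end{cases}$$
The error is centered and has total variance $\sigma^2$.

Call a round *revealing* if coordinate 1 is retained and some active device draws the first value. Rounds are revealing independently, each with probability at most
$$\frac{\mathbb E[K_nd_{K_n}^2;K_n\ge1]}{Gf\sigma^2}=\frac{c^2\varepsilon d^2}{fA}=:q.$$
Let $\mathbb Q$ be the law conditioned on none of the first $N$ rounds being revealing.

**Initialization and regular states.** Put $s_0=\varepsilon^2/N$. Start with $x_1=\sqrt\varepsilon$ and with distinct values $x_2,\dots,x_{N+2}\in[s_0,2s_0]$. Choose $x_D$ so that $\|\mathbf x_\perp\|^2=\rho^2\varepsilon$, and set the other coordinates to zero. Define
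$$X=x_1/\sqrt\varepsilon,\qquad Y=\|\mathbf x_\perp\|^2/\varepsilon,\qquad\mathbf Z=(X-1,\,Y-\rho^2).$$
Choose $b>0$, depending only on $\rho$ and $\kappa$, so that $\|\mathbf Z\|\le b$ implies
$$X^2+Y>1,\qquad\sqrt Y>\kappa X>0,\qquad Y\ge\rho^2/2.$$
In particular, $F_N$ occurs if $\|\mathbf Z_n\|\le b$ for all $n\le N$.

Call a state *regular* if $\|\mathbf Z\|\le b$ and the maximum in (15) is attained at a unique coordinate $i$, with $0<x_i\le3\varepsilon^2$.

**Drift at a regular state.** Near such a state, the cone term equals $a\nu(\|\mathbf x_\perp\|-\kappa x_1)$. Hence
$$g_1=a(X-\nu\kappa),\qquad\mathbf g_\perp=c\,(1+\nu/\sqrt Y)\,\mathbf x_\perp+\zeta'\mathbf b_i.\tag{16}$$
It follows that $\langle\mathbf x_\perp,\mathbf g_\perp\rangle=c\varepsilon(Y+\nu\sqrt Y)+O(\varepsilon^2)$ and $\|\mathbf g_\perp\|^2=\zeta^2+O(\sqrt\varepsilon)$. By (3), $DV^2=\sigma^2+\zeta^2+O(\sqrt\varepsilon)$.

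First replace every $o_k$ by $-d_{K_n}$, without conditioning. The computation of Appendix A gives
$$\eta^2\mathbb E_n\|\mathbf y_\perp\|^2=\mu^2\big(B+(1-f)A+O(\sqrt\varepsilon)\big)=2\mu c\varepsilon\beta+O(\varepsilon^{5/2}).$$
Using $\nu\kappa+d=1$, the increments therefore satisfy
$$\mathbb E_n\Delta X=-\mu c(X-1),\qquad\mathbb E_n\Delta Y=-2\mu c\,(Y+\nu\sqrt Y-\beta)+O(\varepsilon^{3/2}).$$
Moreover, $\mathbb E_ny_1^2=O(\varepsilon)$, $\mathbb E_n\langle\mathbf x_\perp,\mathbf y_\perp\rangle^2=O(\varepsilon^2)$ and $\mathbb E_n\|\mathbf y_\perp\|^4=O(1)$. These give $\mathbb E_n\|\Delta\mathbf Z\|^2=O(\varepsilon^2)$.

In a non-revealing round, this increment is the actual one. Conditioning on that event removes probability at most $q=O(\varepsilon)$. By Cauchy–Schwarz, it changes the mean increment by $O(\varepsilon^{3/2})$, and the second moment remains $O(\varepsilon^2)$.

The function $Y+\nu\sqrt Y-\beta$ vanishes at $Y=\rho^2$ and has slope at least one. So there is a constant $C_1$ such that, at every regular state,
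$$\mathbb E_n^{\mathbb Q}\|\mathbf Z_{n+1}\|^2\le(1-2\mu c)\|\mathbf Z_n\|^2+C_1\varepsilon^{3/2}.\tag{17}$$

**Regularity persists.** Let $\mathcal A$ be the event that, in each of the first $N$ rounds that starts at a regular state, the Gaussian contribution to each of the coordinates $2,\dots,N+2$ is at most $2^{-N-1}s_0/N$ in absolute value. These contributions have variance $O(1/D)$. Hence $\mathbb Q(\mathcal A)\to1$ as $D\to\infty$.

By (16), such a round multiplies each of these $N+1$ coordinates by a factor in $[1/2,1]$ and adds the Gaussian contribution. It also subtracts $\eta\zeta'$ from at most one of them. On $\mathcal A$, all of them therefore stay below $3s_0$. At least one is never subtracted from, and it stays at or above $2^{-N-1}s_0$. Ties have probability zero, because the initial values are distinct and every updated coordinate receives independent Gaussian interference.

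By induction, almost surely on $\mathcal A$, the state is regular at all times $n\le N$ before $\|\mathbf Z\|$ first exceeds $b$. If a non-regular state occurs before that exit, redefine $\mathbf Z$ to be zero at all later times. Then (17) holds up to the exit time, and the change affects only an event of vanishing probability.

**Confinement.** Split time into blocks of $T=\lceil\varepsilon^{-9/8}\rceil$ rounds. Suppose a block starts with $\|\mathbf Z\|^2\le\varepsilon^{1/4}$. By (17) and optional stopping, $\|\mathbf Z\|$ exceeds $b$ during the block with probability at most
$$(\varepsilon^{1/4}+C_1T\varepsilon^{3/2})/b^2.$$
By iterating (17) and applying Markov's inequality, a full block has no exit but ends with $\|\mathbf Z\|^2>\varepsilon^{1/4}$ with probability at most
$$(1-2\mu c)^T+C_1\varepsilon^{5/4}/(2\mu c).$$
Since $\mu c=tc^2\varepsilon$, both bounds tend to zero with $\varepsilon$. For small $\varepsilon$, each block thus avoids both events with conditional probability at least $1/2$. Letting $D\to\infty$, we obtain
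$$P_N\ge(1-q)^N\,2^{-1-N\varepsilon^{9/8}}.$$
Let $N\to\infty$, then $\varepsilon\to0$, then $\rho\to0$. This gives (14).

**Differentiability.** Replace the last two terms of (15) by their Moreau envelopes with parameter $\gamma>0$. The envelopes are convex, differentiable and non-negative. They vanish at $\mathbf 0$ and keep the same Lipschitz bounds, so Assumption 1 holds.

At any given regular state, the gradient is unchanged once $\gamma$ is small. Indeed, the maximum is locally affine there, and the envelope of a distance is a Huber function of that distance. For fixed $N$ and $D$, each trajectory of regular states is therefore unchanged for all small $\gamma$. By Fatou's lemma, the lower bound on $P_N$ still holds. ∎

For Remark 1, use $d_j=ad$ for all $j$. The drift is the same, and $q$ is multiplied by $K\xi m_1/\theta^2$. The first instance does not depend on $K_n$.

### E. Proof of Lemma 3

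Assume $\tau>0$, and let $\ell=\log(1+\tau+\tau^2/2)$ and $H(z)=\cosh\sqrt z$. The left side of the lemma is $\phi(p/\tau)$, where
$$\phi(u)=H(a^2+\ell^2-2a\ell u),\qquad u\in[-1,1].$$
Since $e^{\pm\ell}\le1\pm\tau+\tau^2/2$,
$$\phi(\pm1)=\cosh(a\mp\ell)\le(1+\tau^2/2)\cosh a\mp\tau\sinh a.\tag{18}$$

We claim that $\phi''\ge\kappa:=\tau^2(1-2\tau-2/a)_+\cosh a$. The power series of $H$ has positive coefficients, so $H''$ is positive and increasing. This settles the case $\kappa=0$.

Otherwise $a>2$ and $\ell\le\tau<1/2$, so $b=a-\ell$ lies in $[a/2,a]$. Then
$$\phi''\ge4a^2\ell^2H''(b^2)=\frac{a^2\ell^2}{b^2}\Big(\cosh b-\frac{\sinh b}b\Big)\ge\ell^2e^{-\ell}\Big(1-\frac2a\Big)\cosh a.$$
Also $\ell\ge\log(1+\tau)\ge\tau e^{-\tau/2}$, so $\ell^2e^{-\ell}\ge\tau^2(1-2\tau)$. The claim follows.

Thus $\phi(u)-\kappa u^2/2$ is convex and lies below its chord. By (18),
$$\phi(u)\le(1+\tau^2/2)\cosh a-u\tau\sinh a-\kappa(1-u^2)/2.$$
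Substituting $u=p/\tau$ proves the lemma. ∎

### F. Proof of Theorem 3

**Moments.** Write $\bar{\mathbf y}=\bar{\mathbf e}+\mathbf u$, where $\bar{\mathbf e}=(K\xi)^{-1}\sum_{k\in\mathcal K}(\mathbf g_k-\mathbf g)$. Given the past and $\mathcal K$, the two terms are independent. The vector $\bar{\mathbf e}$ is centered. The vector $\mathbf u$ is Gaussian, with mean $K_n\mathbf g/(K\xi)$ and covariance at most $(E_I/D)\mathbf I$.

The conditional second moment of $\|\mathbf u\|$ is at most $U^2=\bar\zeta^2/\xi^2+E_I$, and its fourth moment is at most $3U^4$. Therefore
$$\mathbb E_n\|\bar{\mathbf e}\|^2\le\frac{\sigma^2}{K\xi},\qquad\mathbb E_n\|\bar{\mathbf y}\|^2\le M^2,\qquad\mathbb E_n\big[\|\mathbf u\|\|\bar{\mathbf y}\|^2\big]\le\sqrt3\,U^3+\frac{U\sigma^2}{K\xi}\le2M^3.$$
For $\|\mathbf v\|\le1$, we also have $\mathbb E_n\langle\mathbf v,\mathbf u\rangle^2\le\langle\mathbf v,\mathbf g\rangle^2/\xi+E_I/D$.

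**One step.** For $\omega\ge1$, let
$$\Phi(\mathbf s)=\cosh\sqrt{\|\mathbf s\|^2+\omega^2},\qquad W_n=\Phi(\lambda c'n\,\mathbf x(n)).$$
Put $\mathbf s=\lambda c'(n+1)\mathbf x$, $a=\sqrt{\|\mathbf s\|^2+\omega^2}$ and $\mathbf v=\mathbf s/a$. Projection does not increase the distance to $\mathbf w^*$, so $W_{n+1}\le\Phi(\mathbf s-\boldsymbol\psi(\lambda\bar{\mathbf y}))$.

Define the seminorm $\|\mathbf y\|_\perp^2=\|\mathbf y\|^2-\langle\mathbf v,\mathbf y\rangle^2$. It satisfies $\|\bar{\mathbf y}\|_\perp^2\le\|\bar{\mathbf e}\|_\perp^2+2\|\mathbf u\|\|\bar{\mathbf y}\|$. Hence
$$\|\bar{\mathbf y}\|_\perp^2\min\{1,2\lambda\|\bar{\mathbf y}\|+2/a\}\le\|\bar{\mathbf e}\|_\perp^2+4\lambda\|\mathbf u\|\|\bar{\mathbf y}\|^2+2\|\bar{\mathbf y}\|^2/\omega.$$
Apply Lemma 3 with $\mathbf X=(\mathbf s,\omega)$ and $\mathbf Y=(\lambda\bar{\mathbf y},0)$, and use the moment bounds. With $\Gamma=A_*+8\lambda M^3+2M^2/\omega$,
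$$\mathbb E_nW_{n+1}\le\cosh a-\lambda\langle\mathbf v,\mathbf g\rangle\sinh a+\frac{\lambda^2\langle\mathbf v,\mathbf g\rangle^2}{2\xi}\cosh a+\frac{\lambda^2\Gamma}2\cosh a.$$

We have $0\le c\langle\mathbf v,\mathbf x\rangle\le\langle\mathbf v,\mathbf g\rangle\le\bar\zeta$ and $\cosh a\le2\sinh a$. So the first three terms sum to at most
$$\cosh a-\lambda c'\langle\mathbf v,\mathbf x\rangle\sinh a=\Phi(\mathbf s)-\langle\nabla\Phi(\mathbf s),\lambda c'\mathbf x\rangle\le W_n,$$
where the last step uses the convexity of $\Phi$. Since $c\|\mathbf x\|\le\bar\zeta$, we also have $\cosh a\le e^{\lambda\bar\zeta}W_n$. Thus
$$\mathbb E_nW_{n+1}\le\exp\big(\lambda^2e^{\lambda\bar\zeta}\,\Gamma/2\big)\,W_n.$$

**Proof of part 1.** We have $W_0\le e^\omega$, and $W_N\ge\frac12e^{\lambda c'N\sqrt\varepsilon}$ when $\mathbf w(N)\notin\mathcal S$. Choose $\omega=1+\lambda M\sqrt N$. Since $\lambda\bar\zeta<1$,
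$$\omega+N\lambda^2e^{\lambda\bar\zeta}M^2/\omega\le1+4\lambda M\sqrt N.$$
Markov's inequality and $2e<6$ give (11). The stated exponent follows by substituting $\lambda$. It is uniform in $D$ because $M$ does not depend on $D$ and $A_*\ge\sigma^2/(K\xi)$.

**Proof of part 2.** We use the standard two-point argument. Center $\mathcal W$ at the origin and take $\sqrt\varepsilon<r\le\bar\zeta/(2c)$. Let $F_\pm=\frac c2\|\mathbf w\mp r\mathbf b_1\|^2$, with gradient error $\mathcal N(0,\sigma^2)\,\mathbf b_1$. Both instances are admissible, and their success regions are disjoint.

At any query point, a stochastic gradient is equivalent to one observation of $\mathcal N(\pm cr,\sigma^2)$. The best test from $KN$ such observations has average error probability $Q(cr\sqrt{KN}/\sigma)$. The protocol therefore fails with at least this probability on one of the two instances. Letting $r\downarrow\sqrt\varepsilon$ completes the proof. ∎
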